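# APPROXIMATING PARTITIONING PROBLEMS WITH ARBITRARY ISOTONE GROUP COSTS

Claude

*Autonomous unpublished manuscript*

A set of $N$ objects, ranked by one attribute, is to be divided into groups so as to minimize the sum of the group costs. We assume only that the group cost is nonnegative and *isotone*: it does not rise when an object is removed or exchanged for a smaller one. It may be given by an oracle. For a variable number of groups with a common capacity, we give a polynomial time algorithm with ratio 2 and show that no smaller constant is attainable unless P = NP. In the same setting we obtain a polynomial time approximation scheme for all *stable* isotone costs, those that change little when every $k$th member of a group is removed, for large $k$. No concavity or convexity is needed. With a limited number of groups or nonidentical capacities, the scheme applies if the number of groups and the capacities may both be exceeded by a factor $1+\varepsilon$. If neither may be exceeded, no constant ratio is attainable unless P = NP. The main tool approximates, within $\varepsilon$, all sums of given nonnegative vectors that lie in the $d$-dimensional unit cube, in time $(1/\varepsilon)^{O(d)}$ times a polynomial. It yields the same time bound for the 0–1 knapsack problem with $d$ constraints that may be exceeded by a factor $1+\varepsilon$.

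---

Problems of packing, batching, joint replenishment and the assignment of customer classes to servers often have the same form. Objects that differ in one attribute must be split into groups, and each group is charged according to its members. Anily and Federgruen (1991) asked which properties of the group cost make such problems tractable. They treated costs that depend on the cardinality of the group and on either the sum or the maximum of its attributes. They found conditions under which some optimal partition consists of intervals, and stronger conditions that also determine the order or the lengths of the intervals.

For costs based on the sum, their conditions require concavity. As they point out, this excludes their own bin packing and queueing examples. Costs that involve other aggregate measures, or several at once, also fall outside their theory.

**Example 1.** Suppose that a group $S$ incurs a setup cost, a handling cost governed by its largest member, and a congestion cost:

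$$g(S)=1+\Big(|S|\max_{i\in S}r_i\Big)^{1/2}+\Big(\sum_{i\in S}r_i\Big)^2 .$$

The second term favors grouping similar objects, while the third favors mixing large objects with small ones.

Our aim is to determine what can be computed when the ranking of the objects is the only structure. Call a nonnegative group cost *isotone* if it does not increase when an object is deleted or replaced by a lower ranked one. Call it *stable* if, in addition, deleting every $k$th member of a group in order of rank changes its cost by a factor that tends to one as $k$ grows. For a variable number of groups with a common capacity, we prove that:

i. every isotone cost can be minimized within a factor 2 in polynomial time;

ii. no constant below 2 is attainable for all isotone costs, unless P = NP;

iii. every stable class of costs admits a polynomial time approximation scheme.

Result iii covers every nondecreasing function $f$ of the cardinality, the sum, the maximum and any further symmetric norms of the attributes, provided that $f(\lambda x)\le\lambda^c f(x)$ for $\lambda\ge1$ and some fixed $c$. It extends to a limited number of groups and to nonidentical capacities if these constraints are slightly relaxed.

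The closest earlier work is that of Eisenbrand, Kakimura, Rothvoß and Sanità (2011), who study isotone costs under the name *set covering with ordered replacement*. For a total order they obtain ratio 2 in time $N^{O(\log N)}$ and prove that ratios below $3/2$ are NP-hard. They also show that the natural linear relaxation has integrality gap $\Theta(\log\log N)$, which gives that ratio in polynomial time when the relaxation can be solved. Results i and ii settle the polynomial time approximability of their problem.

Approximation schemes are known for particular forms of cost. See Alon et al. (1998) for convex or concave functions of the sum, Epstein and Tassa (2003) for vector loads, and Epstein and Levin (2012) for an asymptotic scheme when the cost of a bin is concave in its cardinality. Exact methods for concave costs go back to Chakravarty, Orlin and Rothblum (1982).

Geometric grouping, in the manner of Karmarkar and Karp (1982) and Eisenbrand et al., reduces our problem to an integer program with $d=O(\log N)$ constraints that need only hold approximately. A polynomial algorithm must solve this program in time $2^{O(d)}$. Ordinary dynamic programming is too slow: it makes a rounding error at every step, and so needs a fine mesh in every coordinate. We show that a constant mesh suffices for most coordinates, if a few may be refined and the total amount of refinement is $O(d)$.

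Section 1 fixes the notation, and Section 2 proves the result on sums of vectors. Sections 3 and 4 treat isotone and stable costs, and Section 5 gives the hardness results. Section 6 provides a test for stability, which Section 7 applies to several models. Section 8 discusses knapsack problems and what remains open.

## 1. NOTATION

Let $X=\{1,\ldots,N\}$, $N\ge2$, with attributes $r_1\ge\cdots\ge r_N\ge0$. Thus object 1 is the largest. The *counting function* of $S\subseteq X$ is

$$c_S(t)=|S\cap\{1,\ldots,t\}|,\qquad t=0,\ldots,N.$$

Write $S\preceq T$ if $c_S(t)\le c_T(t)$ for all $t$. Equivalently, $S$ arises from $T$ by deleting objects and replacing objects by later ones.

A group cost $g$ assigns to each subset a nonnegative rational number or $\infty$, with $g(\emptyset)=0$. It is *isotone* if $S\preceq T$ implies $g(S)\le g(T)$. Our algorithms are deterministic and use $g$ only through evaluations.

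Let $M_1,\ldots,M_L\in\{1,\ldots,N\}$ be capacities. Put $M=\max_l M_l$, and let $\Lambda(m)$ be the number of capacities that are at least $m$.

**Problem P**

$$V=\min\Big\{\sum_{l=1}^L g(X_l):\ X_1,\ldots,X_L\text{ partition }X,\ |X_l|\le M_l\Big\}.$$

Groups may be empty, and we assume $V<\infty$. The case of *variable $L$ and a common capacity* is $L=N$, $M_1=\cdots=M_L=M$.

For an integer $k\ge1$, the *thinning* $S^{(k)}$ is obtained by listing $S$ from its largest object down and deleting the members in positions $k+1,\,2(k+1),\ldots$. Thus

$$c_{S^{(k)}}(t)=c_S(t)-\lfloor c_S(t)/(k+1)\rfloor. \tag{1}$$

A class of instances with isotone costs is *stable* if for every $\varepsilon>0$ there is a $k$ such that, in all instances of the class,

$$g(S)\le(1+\varepsilon)\,g(S^{(k)})\quad\text{whenever }|S|\le M. \tag{2}$$

By (1), any larger $k$ then works as well. Distances between vectors are measured in the maximum norm.

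## 2. APPROXIMATING SUMS OF VECTORS

A *menu* is a finite list of rational vectors in $[0,1]^d$, each with a rational price. A *selection* is a multiset of menu entries. Its sum and its price are obtained by addition. Fix an integer $n\ge1$ and $0<\varepsilon\le1/2$, and add the zero vector to the menu at price zero. Put

$$\eta_i=2^{-i}/\lceil 20/\varepsilon\rceil,\qquad \gamma_i=\eta_i^2,\qquad i=0,1,\ldots.$$

A *probe* specifies, for each coordinate $j$, an integer *level* $i_j\ge0$ and two multiples of $\gamma_{i_j}$, namely $\alpha_j\in[-2,2]$ and $\beta_j\in[0,2]$. The levels must satisfy

$$\sum_{j=1}^d i_j\le 24d. \tag{3}$$

At stage $s$, the *offset* of a vector $u$ from the probe has coordinates

$$w_j=u_j-\alpha_j-\frac{s}{2n}\beta_j.$$

We say that $u$ *fits* the probe if $|w_j|\le2\eta_{i_j}$ for all $j$. Its *grade* is then

$$\Big\lceil 2n\sum_j w_j^2/\gamma_{i_j}\Big\rceil\in\{0,\ldots,8nd\}.$$

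**Vector Sum Algorithm (VSA)**

*Step 0.* Let $\mathcal L_0$ consist of the empty selection.

*Step 1.* For $s=1,\ldots,n$, form all *candidates* obtained by adding one menu entry to a member of $\mathcal L_{s-1}$. For every probe and grade, place in $\mathcal L_s$ a cheapest candidate whose sum fits that probe at stage $s$ with that grade, if there is one.

*Step 2.* Return all selections obtained by adding together two members of $\mathcal L_n$, equal or not.

At most $2^{25d}$ level vectors satisfy (3). Each belongs to at most

$$\prod_j(5/\gamma_{i_j})^2\le(25/\eta_0^4)^d\,16^{24d}$$

probes. The running time is therefore $(1/\varepsilon)^{O(d)}$ times a polynomial in $n$ and the length of the menu.

Trimming a list of partial solutions goes back to Ibarra and Kim (1975). Keeping partial sums near a line segment, and splitting a solution into halves, are the devices of Eisenbrand and Weismantel (2020) and Jansen and Rohwedder (2023) for exact integer programming. Budget (3), which bounds the information per coordinate only on average, is in the spirit of Spencer (1985). The step specific to the VSA is the following lemma. Randomness enters only in the analysis.

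**Lemma 1.** *Take a selection of $2n$ entries whose sum lies in $[0,1]^d$, and list it in uniformly random order as $a^1,\ldots,a^{2n}$. Put $z^s=a^1+\cdots+a^s$. With probability at least $2/3$, some member of $\mathcal L_n$ has a sum within $\varepsilon/2$ of $z^n$ and a price no greater than that of $a^1,\ldots,a^n$.*

**Proof.** We reveal the entries one at a time. At stage $s$ we hold a member of $\mathcal L_s$, with sum $u^s$, and a triple $(i,\alpha,\beta)$ for each coordinate. Coordinate subscripts are omitted where possible.

For a coordinate at level $i$, let $\{x\}$ be the remainder of $x\ge0$ modulo $\gamma_i$. Define

$$Y^s=\frac{2n}{2n-s}\sum_{s'>s}\{a^{s'}\},\qquad v=Y^s-\beta,\qquad w=u^s-\alpha-\frac{s}{2n}\beta .$$

For $s\le n$ we have $0\le Y^s\le2$. Also $Y^s/2n\le\gamma_i$, since this is the average remainder among the unrevealed entries.

To *calibrate* a coordinate, let $\beta$ be $Y^s$ rounded down to a multiple of $\gamma_i$. Then let $\alpha$ be $u^s-s\beta/2n$, rounded down likewise. This gives

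$$0\le v,w<\gamma_i,\qquad 0\le\beta\le2,\qquad \beta/2n\le\gamma_i.$$

*The construction.* Start from the empty selection, and calibrate all coordinates at level 0. Before each step, every coordinate will satisfy

$$v^2+w^2\le\gamma_i. \tag{4}$$

The step from $s<n$ to $s+1$ has three parts.

a. Reveal $a=a^{s+1}$ and add it to the current selection. In every coordinate, increase $\alpha$ by $a-\{a\}$.

b. Replace this candidate by the member of $\mathcal L_{s+1}$ that was stored for the current probe and the candidate's grade.

c. For each coordinate that now violates (4), raise the level by one and calibrate. Stop with failure if (3) is violated.

Part a changes $w$ and $v$ by

$$\Delta w=\{a\}-\frac{\beta}{2n},\qquad \Delta v=\frac{2n}{2n-s-1}\Big(\frac{Y^s}{2n}-\{a\}\Big). \tag{5}$$

Hence $|\Delta w|\le\gamma_i$ and $|\Delta v|\le2\gamma_i$. By (4), both $|w|$ and $|v|$ are at most $2\eta_i$ after part a. So the candidate fits, and part b is possible provided that $\alpha\in[-2,2]$, which we check below. Part b leaves $v$ unchanged, preserves $|w|\le2\eta_i$, and does not raise the price.

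*Accuracy.* The definitions give

$$(u^s-z^s)-w-\Big(1-\frac{s}{2n}\Big)v=\alpha+\beta-z^s-\sum_{s'>s}\{a^{s'}\}.$$

Parts a and b do not change the right side. Thus, over the entire period that a coordinate spends at level $i$, its value of $u^s-z^s$ stays within $2\gamma_i+4\eta_i\le5\eta_i$ of its value at the start of that period. Calibration does not change $u^s-z^s$, and each level is visited at most once. Therefore

$$|u^s-z^s|\le5\sum_{i\ge0}\eta_i\le\varepsilon/2. \tag{6}$$

After part a, we have $\alpha=(u^s+a)-(s+1)\beta/2n-w$. By (6) at stage $s$, the first term lies in $[0,5/4]$. So $\alpha\in[-2,2]$, and by induction the construction is well defined until it fails.

*Probability of failure.* Let

$$\Psi=\sum_j\frac{v_j^2+w_j^2}{\gamma_{i_j}} .$$

Initially $\Psi\le d\gamma_0\le0.1d$. Given the first $s$ entries, $a$ is uniform among the others, so

$$\mathsf E\{a\}=Y^s/2n\le1/n,\qquad \mathsf E\{a\}^2\le\gamma_i/n.$$

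By (5), $\mathsf E\Delta w=v/2n$ and $\mathsf E\Delta v=0$. Using (4) and $(\beta/2n)^2\le\gamma_i/n$, we obtain

$$\mathsf E(w+\Delta w)^2-w^2\le\frac{wv}{n}+\mathsf E\{a\}^2+\Big(\frac{\beta}{2n}\Big)^2\le\frac{2.5\,\gamma_i}{n},$$

$$\mathsf E(v+\Delta v)^2-v^2\le4\,\mathsf E\{a\}^2\le\frac{4\gamma_i}{n}.$$

Part a therefore raises $\Psi$ by at most $6.5d/n$ in expectation. Part b preserves the grade, so it raises $\Psi$ by at most $1/2n$. Each increase of a level in part c replaces a term greater than 1 by one smaller than $2\gamma_0$, and so lowers $\Psi$ by at least $0.9$.

Let $Q$ count the level increases until the construction ends or fails. Since $\Psi\ge0$,

$$0.9\,\mathsf EQ\le0.1d+6.5d+0.5,$$

and hence $\mathsf EQ\le8d$. Failure means $Q>24d$, which has probability at most $1/3$. Otherwise (6) holds at $s=n$, and the price bound follows from part b. ∎

**Theorem 1.** *Let a menu in $[0,1]^d$ be given. For every selection of at most $2n$ entries whose sum $z$ lies in $[0,1]^d$, the VSA returns a selection of no greater price whose sum is within $\varepsilon$ of $z$. Its running time is $(1/\varepsilon)^{O(d)}$ times a polynomial in $n$ and the length of the menu.*

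**Proof.** Pad the selection with zero vectors to $2n$ entries, and order it at random. The reversed order is also uniformly random. With probability at least $1/3$, the conclusion of Lemma 1 holds for both orders. For such an order, $\mathcal L_n$ contains approximations to both halves, and Step 2 adds them together. ∎

We shall use Theorem 1 in the following form. Let $\mathcal T$ be a finite family of priced items. Let $\phi_1,\ldots,\phi_d$ be nonnegative rational functions on $\mathcal T$, extended additively to multisets, and let $b_1,\ldots,b_d$ be positive rationals. Each index $j$ is designated a *budget* or a *demand*.

**Corollary 1.** *In time $(1/\varepsilon)^{O(d)}$ times a polynomial in $n$ and the input length, one can compute a list of multisets with the following property. If $\mathcal S$ has at most $2n$ members and $\phi_j(\mathcal S)\le b_j$ for all budgets, then some listed $\mathcal S'$ has no greater price and satisfies*

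$$\phi_j(\mathcal S')\le(1+\varepsilon)b_j\quad\text{for all budgets},$$

$$\phi_j(\mathcal S')\ge\min\{\phi_j(\mathcal S),b_j\}-\varepsilon b_j\quad\text{for all demands}.$$

**Proof.** Discard items that exceed a budget by themselves. For each remaining item $T$, create up to $2^d$ menu entries at the price of $T$. Their $j$th coordinate is $\phi_j(T)/b_j$ for a budget. For a demand it is either 0 or $\min\{\phi_j(T),b_j\}/2b_j$.

Represent $\mathcal S$ as follows. For each demand, give its members the second value one after another until the total reaches $1/2$ or the members run out, and give the rest the value 0. The total lies between $\min\{\phi_j(\mathcal S),b_j\}/2b_j$ and 1. Now apply Theorem 1 with accuracy $\varepsilon/2$. ∎

## 3. WHEN THE GROUP COST IS ISOTONE

We construct a partition that is nearly optimal if each group is charged for its thinning only. This is a dual approximation in the sense of Hochbaum and Shmoys (1987), with a relaxation that refers only to ranks. Fix $k\ge1$ and put

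$$\delta=\frac1{16k},\qquad \tau=512k^3,\qquad e(c)=\min\{M,\ c+\lfloor c/k\rfloor\}.$$

A multiset of subsets $T_l\subseteq X$, which may overlap, is a *plan* if

$$\sum_l e(c_{T_l}(t))\ge t,\qquad t=1,\ldots,N. \tag{7}$$

The next lemma adapts Proposition 7 of Eisenbrand et al.

**Lemma 2.** *From a plan one can compute, in polynomial time, a partition with $X_l^{(k)}\preceq T_l$ and $|X_l|\le\min\{M,(1+1/k)|T_l|\}$ for all $l$.*

**Proof.** For $t=1,\ldots,N$ in turn, place object $t$ in a group $l$ that has fewer than $e(c_{T_l}(t))$ members. By (7) there is one. Then $c_{X_l}(t)\le e(c_{T_l}(t))$ for all $t$, which gives the bound on $|X_l|$. The map $x\mapsto x-\lfloor x/(k+1)\rfloor$ is nondecreasing and sends $c+\lfloor c/k\rfloor$ to $c$. By (1), $X_l^{(k)}\preceq T_l$. ∎

Let the *grid* $G$ consist of $0,1,\ldots,\tau$, with each grid point $x\ge\tau$ followed by $\lfloor(1+\delta)x\rfloor$. It has $\Gamma=O(k^3+k\log N)$ points in $[0,N]$. For an integer $c\ge0$, let $\bar c$ be the largest grid point not above $c$. Then

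$$\bar c=c\ \text{ if }c<\tau,\qquad \bar c\ge\tau\ \text{ and }\ c+1\le(1+\delta)\bar c\ \text{ if }c\ge\tau. \tag{8}$$

Write $t\in X$ as $qM+v$ with $0\le v<M$. Its *checkpoint* is

$$p(t)=\begin{cases}qM+\bar v,& q<\tau,\\ \bar qM,& q\ge\tau.\end{cases}$$

Let $\Pi$ be the set of checkpoints, so that $|\Pi|\le(\tau+1)\Gamma$. The grid restarts at the early multiples of $M$ because a group at full capacity cannot absorb a rounding error.

For a nondecreasing map $y:\Pi\to G$ with $y(p)\le\min\{p,M\}$, consider

$$t\mapsto\max\Big\{0,\ \max_{p\in\Pi}\big[y(p)-(p-t)^+\big]\Big\}.$$

This function vanishes at 0 and has increments 0 or 1. It is therefore the counting function of a set $T(y)$, which we call *standard*. It is the least counting function that is at least $y$ on $\Pi$, and $|T(y)|=\max_p y(p)$ is a grid point.

Since $y$ is monotone, there are at most $2^{|\Pi|+\Gamma}$ standard sets. This is polynomial in $N$ for fixed $k$. A count of the same kind is used by Chakrabarty and Swamy (2019).

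For a set $T$ and a checkpoint $p$, put $E_p(T)=e(c_T(p))$. Call $T$ *full at $p$* if $E_p(T)=M$. Let $F_p(T)$ be 1 if $T$ is full at $p$ and 0 otherwise, and put $U_p=E_p-MF_p$. Extend these functions, and $g$, additively to multisets.

**Lemma 3.** *If $g$ is isotone, there is a multiset $\mathcal S$ of at most $2N$ standard sets such that:*

a. *$g(\mathcal S)\le(1+2/k)V$;*

b. *for every $m>0$, at most $(1+1/k)\Lambda(m)$ members have cardinality at least $m$;*

c. *$E_p(\mathcal S)\ge(1+2\delta)p$ at each checkpoint $p\ge\tau M$;*

d. *at each checkpoint $p<\tau M$ there is an integer $s$, $0\le s\le\min\{\tau,F_p(\mathcal S)\}$, such that $R=p-sM$ satisfies $U_p(\mathcal S)\ge R$, and $U_p(\mathcal S)\ge(1+2\delta)R$ if $R\ge\tau$.*

*If $k=1$ and $M=N$, part a can be strengthened to $g(\mathcal S)\le V$.*

**Proof.** List the nonempty groups $X_1^*,X_2^*,\ldots$ of an optimal partition in nonincreasing order of cardinality. Put $c_l(p)=c_{X_l^*}(p)$, and let $T_l$ be the standard set of the map $p\mapsto\overline{c_l(p)}$. Then $T_l\preceq X_l^*$, so $\sum_l g(T_l)\le V$.

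If $c\ge k$, then $\bar c\ge k$, and by (8)

$$\bar c+\lfloor\bar c/k\rfloor\ge(1+8\delta)\bar c\ge(1+4\delta)c.$$

Since $c_l(p)\le M$, it follows that

$$E_p(T_l)\ge c_l(p)\quad\text{always}, \tag{9}$$

$$E_p(T_l)\ge(1+4\delta)c_l(p)\quad\text{if }c_l(p)\ge k\text{ and }T_l\text{ is not full at }p. \tag{10}$$

Cut the list $T_1,T_2,\ldots$ into blocks of $k$ positions, leaving vacant positions in the last block if necessary. In each block except the first, choose one position uniformly and independently, and make a second copy of the set there, if any. Let $\mathcal S$ consist of the sets $T_l$ and these copies.

The copies have expected cost at most $V/k$, so part a fails with probability at most $1/2$. The sets of cardinality at least $m$ lie among the first $\Lambda(m)$ positions. At most $\Lambda(m)/k$ of them are copied, so part b always holds.

For the other parts we use Chernoff's bound. A sum of independent variables in $[0,B]$ with mean at least $\mu$ is less than $\mu/2$ with probability at most $\exp(-\mu/8B)$. Put $\rho=\exp(-1/32k^2)$.

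*Part c.* Here $p=qM$ with $q\ge\tau$, and $\sum_lc_l(p)=p$. The sum of $c_l(p)$ over the copied sets has independent terms in $[0,M]$, one per block. Its mean is at least $(p-kM)/k\ge4\delta p$. By (9), part c fails at $p$ with probability at most $\exp(-q/32k)\le\rho^q$.

*Part d.* Let $s$ be the smaller of $\tau$ and the number of sets $T_l$ that are full at $p$. We may assume $R>0$, so $s<\tau$. The values $c_l(p)$ of the nonfull sets then sum to at least $R$, and (9) gives $U_p(\mathcal S)\ge R$.

Now let $R\ge\tau$. If the nonfull sets with $c_l(p)\ge k$ contribute at least $R/2$ to this sum, then (10) gives $U_p(\mathcal S)\ge(1+2\delta)R$. Otherwise those with $c_l(p)<k$ contribute at least $R/2$. The sum of $c_l(p)$ over their copies has independent terms in $[0,k]$ and mean at least $(R/2-k^2)/k\ge4\delta R$. Thus part d fails at $p$ with probability at most $\rho^R$.

Checkpoints with the same quotient $q<\tau$ are distinct modulo $M$, and so have distinct values of $R$. The probability that part c or d fails anywhere is therefore at most

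$$(\tau+1)\sum_{j\ge\tau}\rho^j\le513k^3\cdot33k^2\exp(-16k)<\tfrac12.$$

Some outcome satisfies all four parts.

If $k=1$ and $M=N$, part c is vacuous. The second alternative in part d cannot occur, since $c_l(p)<1$ means $c_l(p)=0$. No copies are then needed. ∎

**Isotone Partitioning Algorithm (IPA)**

*Step 0.* Evaluate $g$ on all standard sets. Keep those of finite cost, with their costs as prices.

*Step 1.* Apply Corollary 1 with $n=N$, accuracy $1/2\tau$, and the following functions:

- for each grid point $m$ with $1\le m\le M$, the indicator of $|T|\ge m$, as a budget with $b=(1+1/k)\Lambda(m)$;
- for each checkpoint $p\ge\tau M$, the demand $E_p$ with $b=2p$;
- for each checkpoint $p<\tau M$, the demand $F_p$ with $b=\tau$;
- for each checkpoint $p<\tau M$ and integer $s\ge0$ with $sM<p$, the demand $U_p$ with $b=2(p-sM)$.

*Step 2.* Among the listed multisets that are plans and meet all budgets within a factor $1+1/2\tau$, take a cheapest. Convert it to a partition by Lemma 2.

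Step 1 uses $d=O(\tau^2\Gamma)=O(k^9+k^7\log N)$ functions. The IPA therefore requires $N^{O(k^{10})}$ operations and evaluations of $g$.

**Theorem 2.** *Let $g$ be isotone and let the capacities be arbitrary. For each fixed $k$, the IPA finds in polynomial time a partition $X_1,X_2,\ldots$ of $X$ such that:*

a. *$\sum_l g(X_l^{(k)})\le(1+2/k)V$, and this sum is at most $V$ if $k=1$ and $M=N$;*

b. *$|X_l|\le M$ for all $l$;*

c. *for every real $m>0$, at most $(1+2/k)\Lambda(m)$ groups have cardinality at least $(1+1/k)m$.*

**Proof.** Let $\mathcal S$ be given by Lemma 3, and let $\mathcal S'$ be its counterpart in Corollary 1. We claim that $\mathcal S'$ is a plan. Let $t=qM+v$ and $p=p(t)$. Since $p\le t$, it suffices to show $E_p(\mathcal S')\ge t$.

If $q\ge\tau$, then by (8) and $1/\tau\le\delta$,

$$E_p(\mathcal S')\ge(1+2\delta)p-p/\tau\ge(1+\delta)\bar qM\ge(q+1)M>t.$$

If $q<\tau$, take $s$ and $R$ from Lemma 3d. We have $F_p(\mathcal S')\ge s-1/2$, and hence $F_p(\mathcal S')\ge s$. If $s>q$, this gives $E_p(\mathcal S')\ge(q+1)M>t$. Otherwise $R\ge\bar v\ge0$, and there are two cases.

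i. $R<\tau$. Then $\bar v<\tau$, so $p=t$. Also $U_p(\mathcal S')\ge R-R/\tau>R-1$. By integrality, $E_p(\mathcal S')\ge sM+R=t$.

ii. $R\ge\tau$. Then $U_p(\mathcal S')\ge(1+\delta)R$. Hence $E_p(\mathcal S')\ge p+\delta R\ge qM+(1+\delta)\bar v\ge t$.

This proves the claim. Step 2 thus selects a plan of cost at most $g(\mathcal S)$, and parts a and b follow from Lemma 2.

For part c, let $m'$ be the least grid point not below $m$. A group with $|X_l|\ge(1+1/k)m$ comes from a standard set of cardinality at least $m$, and hence at least $m'$. The plan has at most

$$(1+1/2\tau)(1+1/k)\Lambda(m')\le(1+2/k)\Lambda(m)$$

such sets. ∎

**Theorem 3.** *Let $g$ be isotone, with variable $L$ and a common capacity. A feasible partition of cost at most $2V$ can be found in polynomial time.*

**Proof.** Redefine $g(S)=\infty$ for sets that exceed the capacity. The cost remains isotone, and we may now take $M=N$. Run the IPA with $k=1$. Split each $X_l$ into its members in odd positions and its members in even positions. The first set is $X_l^{(1)}$, and the second is $\preceq X_l^{(1)}$. By Theorem 2a, the total cost is at most $2V$. ∎

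## 4. WHEN THE GROUP COST IS STABLE

For stable costs the groups need not be split.

**Theorem 4.** *Fix a stable class of instances and $\varepsilon>0$. In each of the following cases, a partition of cost at most $(1+\varepsilon)V$ can be found in polynomial time.*

a. *If $L$ is variable with a common capacity, the partition is feasible.*

b. *If $L$ and the capacities are arbitrary, no group has more than $M$ objects, and for every $m>0$ at most $(1+\varepsilon)\Lambda(m)$ groups have cardinality at least $(1+\varepsilon)m$. In particular, there are at most $(1+\varepsilon)L$ nonempty groups.*

c. *Suppose that $L$ is given, all $M_l=N$, and for a fixed constant $K$*

$$g(S\cup T)\le K\,[g(S)+g(T)]\quad\text{for all disjoint }S,T. \tag{11}$$

*Then the partition is feasible.*

**Proof.** Choose $\varepsilon'>0$, and then $k\ge4$ such that $2/k\le\varepsilon'$ and (2) holds with $\varepsilon'$. By Theorem 2a and b, the IPA returns a partition of cost at most $(1+\varepsilon')^2V$. For small $\varepsilon'$, parts a and b follow from Theorem 2b and c.

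In part c, the partition has $L'\le(1+2/k)L$ nonempty groups. If $L'>L$, merge the $2(L'-L)$ cheapest groups in pairs. They carry at most a fraction $4/k$ of the cost. By (11), the total rises by a factor of at most $1+2K\varepsilon'$. ∎

## 5. LIMITS OF APPROXIMATION

The ratio in Theorem 3 is best possible, and Theorem 4b cannot be made exactly feasible. The first reduction uses copies of a partition instance at rapidly growing scales, as in Theorem 8 of Eisenbrand et al. We raise their bound from $3/2$ to 2 by letting every pair of groups share one copy.

**Theorem 5.** *Assume* P ≠ NP.

a. *For variable $L$ and no capacity restriction, no polynomial time algorithm attains a constant ratio below 2 for all isotone costs, even finite costs that can be evaluated in polynomial time.*

b. *There is a stable class with $L=N/3$ and all $M_l=3$ for which no polynomial time algorithm finds a feasible partition of cost at most $2^NV$.*

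**Proof.** a. Given positive integers $w_1,\ldots,w_n$ with total $2W$, it is NP-complete to decide whether some subset has total $W$ (Garey and Johnson 1979). Fix $\kappa\ge2$ *colors*.

For each pair of colors in turn, append a *region* of objects. It consists of $n$ consecutive blocks of $2\Delta$ objects each. Here $\Delta=2\kappa D+1$, where $D$ is the number of objects in earlier regions. For fixed $\kappa$, the total number of objects is polynomial in $n$.

A *template* of color $a$ takes either the first or the second half of every block in each region whose pair contains $a$, and nothing else. In each such region, the weights $w_j$ of the blocks whose first half it takes must total at most $W$. For nonempty $S$, let $g(S)=1$ if $S\preceq T$ for some template $T$, and $g(S)=2\kappa$ otherwise. This cost is isotone.

Within a block, the counting function of a template depends only on its color and on its choice in that block. Taking the first half gives the larger function. To evaluate $g(S)$, try each color, take first halves only where $c_S$ requires it, and check domination and the weight limits. This takes polynomial time.

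If a subset of weight $W$ exists, the two colors of each region can use it and its complement. Then $\kappa$ templates partition $X$, and $V\le\kappa$.

Suppose that no such subset exists but $V\le2\kappa-2$. Then there are at most $2\kappa-2$ templates whose counting functions sum to at least $t$ at every $t$. Let $n_a$ of them have color $a$.

If $n_a+n_b\le2$ for two colors, then in their region there is a block $j$ whose first half no template takes. At $t=D+(2j-1)\Delta$, the counting functions sum to at most

$$(2\kappa-2)D+2(j-1)\Delta<t,$$

which is impossible. So $n_a+n_b\ge3$ for all pairs. Whether the smallest $n_a$ is 0, 1 or larger, this forces $\sum_an_a\ge2\kappa-1$, a contradiction.

It is thus NP-hard to distinguish $V\le\kappa$ from $V\ge2\kappa-1$, and $\kappa$ is arbitrary.

b. Let $g(S)=\prod_{i\in S}r_i$ for nonempty $S$, with integer attributes $r_i\ge1$. This cost is isotone. The class is stable because $S^{(3)}=S$ when $|S|\le3$.

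Take an instance of the strongly NP-complete 3-partition problem, with $N=3L$ numbers $w_i$ of total $LW$. Put $r_i=B^{w_i}$, where $B=2^NL+1$. If the instance is solvable, then $V\le LB^W$. Otherwise every feasible partition has a triple of weight at least $W+1$, so $V\ge B^{W+1}>2^NLB^W$. ∎

Table I collects the results of Sections 3–5.

**Table I.** Approximability of Problem P

| Group cost | Constraints | In polynomial time | NP-hard |
|---|---|---|---|
| Isotone | Variable $L$, common capacity | Ratio 2 | Any constant ratio below 2 |
| Stable | Variable $L$, common capacity | Ratio $1+\varepsilon$ | |
| Stable, with (11) | Given $L$, no capacities | Ratio $1+\varepsilon$ | |
| Stable | Given $L$, any capacities | Ratio $1+\varepsilon$, relaxed as in Theorem 4b | Ratio $2^N$ without relaxation, for some classes |

## 6. SUFFICIENT CONDITIONS FOR STABILITY

A set function $A\ge0$ is *fractionally subadditive* if $kA(S)\le\sum_jA(S_j)$ whenever the sets $S_j\subseteq S$ cover every element of $S$ at least $k$ times. Call $A$ an *aggregate measure* if it is finite, isotone and fractionally subadditive.

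By the triangle inequality, any monotone symmetric norm of the attributes in $S$ is an aggregate measure. Examples are the sum, the maximum, the $\ell_p$ norms and the sum of the $q$ largest attributes. One may first apply a nonnegative nondecreasing function to each attribute, and the constant function 1 gives the cardinality. Isotone submodular functions with $A(\emptyset)=0$ also qualify, by the standard fact that nondecreasing submodular functions are fractionally subadditive.

**Theorem 6.** *Let $A_1,\ldots,A_p$ be aggregate measures. Let $f:\mathbb R_+^p\to\mathbb R_+$ be nondecreasing, with $f(\lambda x)\le\lambda^cf(x)$ for all $\lambda\ge1$. Then the cost given on nonempty sets by*

$$g(S)=f(A_1(S),\ldots,A_p(S))$$

*is isotone and satisfies $g(S)\le(1+1/k)^cg(S^{(k)})$. For fixed $c$, these costs form a stable class, with no restriction on $p$.*

**Proof.** Isotonicity is immediate. For $j=1,\ldots,k+1$, obtain $S_j$ by deleting from $S$ the members in positions congruent to $j$ modulo $k+1$. Each member of $S$ lies in $k$ of these sets, and $S_j\preceq S_{k+1}=S^{(k)}$. Every aggregate measure therefore satisfies

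$$kA(S)\le\sum_jA(S_j)\le(k+1)A(S^{(k)}).$$

The two assumptions on $f$ give the result. ∎

If $f$ takes irrational values, round each positive cost up to a power of a rational number close to one. This preserves isotonicity and changes the ratios in Theorem 4 arbitrarily little.

## 7. APPLICATIONS

**Example 2 (Sums and Maxima).** Anily and Federgruen's costs have the forms $h(\sum_{i\in S}r_i,|S|)$ and $f(\max_{i\in S}r_i,|S|)$. If the function is nonnegative, nondecreasing in both arguments and meets the growth condition of Theorem 6, then Theorem 4a and b apply. It may be convex, concave, or alternate between the two. The sum and the maximum may also occur together, as in Example 1, where $c=2$. For a function of one aggregate measure, (11) holds with $K=2^c$. Theorem 4c then gives a scheme for a given number of uncapacitated groups.

**Example 3 (Joint Replenishment).** Suppose that the items of a group are always ordered together. In suitable units, the best common order interval gives the cost $2(K(S)\sum_{i\in S}r_i)^{1/2}$, where $r_i$ is a holding cost rate and $K(S)$ is the setup cost. Anily and Federgruen take $K(S)$ to be a function of $|S|$. Theorem 6 admits any submodular setup cost that is isotone for the ranking by holding cost rates. Theorem 4a then approximates the best fixed grouping within $1+\varepsilon$, under any common limit on the number of items per group.

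**Example 4 (Server Pools).** Customer classes with arrival rates $r_i$ are assigned to pools of servers. Let an open pool cost $h(\sum_{i\in S}r_i,|S|)$, where $h$ includes a fixed charge and a congestion cost. Assume that $h$ is nondecreasing in both arguments and infinite beyond saturation. This cost is isotone, although it need not be stable. If the number of pools is variable, Theorem 3 gives ratio 2. Only evaluations of $h$ are needed.

## 8. RELATED PROBLEMS

Theorem 1 allows a vector to be selected repeatedly. Two standard devices remove this assumption: the rounding method of Beck and Fiala (1981) and the color coding of Alon, Yuster and Zwick (1995).

We use the following result of Naor, Schulman and Srinivasan (1995). In time $2^{O(d)}n^{O(1)}$ one can list maps from $\{1,\ldots,n\}$ to $d$ colors such that every set of at most $d$ indices receives distinct colors under one of them.

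**Theorem 7.** *Let $a^1,\ldots,a^n\in[0,1]^d$ be rational vectors with rational prices of either sign, and let $0<\varepsilon\le1/2$. In time $(1/\varepsilon)^{O(d)}$ times a polynomial in the input length, one can list subsets of $\{1,\ldots,n\}$ with the following property. For every subset $J$ whose sum lies in $[0,1]^d$, some listed subset has no greater price and a sum within $\varepsilon$ of that of $J$.*

**Proof.** Put $h=\lceil4/\varepsilon\rceil$. Call a vector *small* if its coordinates total at most $1/h$, and *large* otherwise. We construct a list for each kind with error at most $2/h$, and return all unions.

*Small vectors.* Cut $[0,1]^d$ into cubes of side $1/h$. For each cube, use linear programming to find a cheapest fractional subset whose sum lies in it, if one exists. Call a coordinate *active* if its entries in the fractionally chosen vectors total more than $1/h$.

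As long as fractional variables remain, there are fewer active coordinates than such variables. We can therefore move these variables, without changing an active coordinate or raising the price, until one more is integral. Repeat until all are integral. Once inactive, a coordinate changes by at most $1/h$. The total error is at most $2/h$.

*Large vectors.* The set $J$ contains at most $hd$ of these. For each interval of indices and each listed coloring, append to every large vector of the interval the unit vector of its color. Apply Theorem 1 in dimension $2d$, with accuracy $1/h^2$, for selections of at most $2d$ entries. Keep the selections in which no color repeats; these are subsets. The appended coordinates are integers, so a selection that approximates one with distinct colors also has distinct colors. Every set of at most $d$ large vectors in the interval is thus approximated by a retained subset.

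The indices can be cut into $h$ consecutive, possibly empty, intervals with at most $d$ large vectors of $J$ in each. Combine retained subsets from successive intervals by dynamic programming. The state consists of the number of intervals used, the last endpoint, and the total of the subset sums, each rounded down to multiples of $1/h^2$. Keep a cheapest solution for each state whose total lies in $[0,2]^d$. Each interval contributes an error of at most $2/h^2$, for a total of at most $2/h$. ∎

For a 0–1 knapsack problem with $d$ constraints, scale each capacity to 1, discard items that do not fit alone, and take negated profits as prices. Theorem 7 gives at least the optimal profit while exceeding each capacity by a factor of at most $1+\varepsilon$. The same separation into large and small vectors, followed by ordinary dynamic programming, takes $(d/\varepsilon)^{O(d)}$ times a polynomial. Brinkop et al. (2026) treat the more general case of signed matrices, with a bound that is doubly exponential in $d$. We know of no earlier bound of the form $2^{O(d)}$ for fixed $\varepsilon$. For comparison, exact integer programming with $d$ constraints and a 0–1 matrix cannot be done in $2^{o(d\log d)}$ times a polynomial under the Exponential Time Hypothesis (Knop, Pilipczuk and Wrochna 2020).

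Three limitations remain. First, the exponents in our running times are large, so the results classify problems and do not yet give practical methods. Second, costs that can fall when an object is added, such as the mean attribute, are not isotone and are not covered. Third, Theorem 5b concerns a product cost. We have not determined whether the costs of Example 2 admit an approximation scheme that respects nonidentical capacities exactly.
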